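# Noise Sensitivity of Joint Activity Detection and Channel Estimation: The Precise Law for Any Number of Antennas and the Cost of Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In grant-free IoT access, a base station with $M$ antennas can detect the active devices and estimate their channels by group sparse regression. Conic integral geometry predicts that, beyond a phase transition, the worst-case prediction error of this estimator is inversely proportional to the signature length. That prediction ignores the fact that all antennas observe the same signature matrix. We determine the error with a shared complex signature matrix, for every channel realization and uniformly in $M$, which may exceed the number of devices. The answer is a variational formula in the spectrum of the channel directions. The predicted law turns out to be the best case. It is asymptotically correct under Rayleigh fading, and for fixed $M$ it is too optimistic whenever the spectrum is not flat. For sporadic traffic and large arrays we obtain a closed form, which shows how spatial correlation limits the amount of smoothing that the estimator can afford.

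**Index Terms**—Massive IoT connectivity, group sparsity, noise sensitivity, statistical dimension, Gaussian comparison, smoothing.

## I. Introduction

An IoT base station serves many devices, few of which transmit in any one coherence block. The channel matrix is therefore row sparse, and it can be estimated from short non-orthogonal signatures with a mixed $\ell_1/\ell_2$ norm. Jiang, Shi, Zhang and Letaief [1] analyzed this approach to joint activity detection and channel estimation (JADE) through the statistical dimension of a descent cone. Their law for the worst-case prediction error is the basis of their rules for the signature length, the residual tolerance and the amount of smoothing.

The derivation of that law treats the row space of the measurement operator as a uniformly random subspace of the space of channel matrices. In JADE, however, one signature matrix acts on every column, so the row space is a product of $M$ copies of the same subspace. We ask what the noise sensitivity is in this model, and how it depends on the directions from which the devices are received.

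### A. Related Work

The statistical dimension was introduced in [2], and its role in noise sensitivity was established in [3]. The trade-off between smoothing and accuracy used in [1] follows [4]. For a shared matrix, it is known that low-rank signals benefit less from additional measurement vectors [5]. The support recovery threshold of [6] depends on the largest eigenvalue of the Gram matrix of the normalized rows. Prediction bounds for many measurement vectors are available up to constant factors [7].

Precise analyses with a shared matrix have used approximate message passing [8], [9] and, most recently, the matrix convex Gaussian min-max theorem of Ghane, Malik and Hassibi [10]. The latter is the closest work to ours, and it gives the limiting error of the multivariate group lasso. These results concern real matrices and keep the number of columns fixed as the dimension grows. Our result is uniform in the number of columns and treats complex signatures directly. For one complex measurement vector, the noiseless threshold is proved in [11].

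Our proof builds on several earlier ideas. Shared and independent sensing matrices were compared by the replica method in [12], and diagonalization of the signal covariance appears in [13]. That the mixed-norm estimator acts separately on each column once its row weights are fixed is the decoupling property of [14]. We also use Gordon's inequality [15] in the two-sided manner of [16], with independent blocks as in [17], and Kashin's embedding [18].

### B. Contributions

- We determine the noise sensitivity for every channel matrix, with or without smoothing, uniformly in the number of antennas (Theorem 1). The main step replaces the shared matrix by independent ones. This is possible for all $M$ because the coupling between antennas has rank at most the number of devices.
- We show that the law of [1] is an asymptotic lower bound on the error, characterize equality, and bound the gap (Proposition 1). This proves that law under Rayleigh fading for every $M$.
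- For sporadic traffic and large arrays we give a closed form in which the channel directions enter through a single quantile (Theorem 2).

*Notations:* The columns of $X$ are $x_m$ and its rows are $x^j$. We write $\langle X,Y\rangle=\Re\operatorname{tr}(X^*Y)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Linear maps between matrix spaces, and their ranks and traces, are taken over $\mathbb R$. A standard vector has independent $\mathcal{CN}(0,1)$ entries, and $\Pi_T$ is the projection onto $T$.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ devices, of which $S$ are active, and the signature length is $L$, with $1\le S,L<N$. The base station observes
$$Y=Q\Theta_0+\sigma Z. \tag{1}$$
Here $\Theta_0\in\mathbb C^{N\times M}$ has $S$ nonzero rows, which we list first, and $Z$ is standard. As in [1, Theorem 3], the matrix $Q\in\mathbb C^{L\times N}$ has orthonormal rows, and we take it to be uniformly distributed. Gaussian signatures are discussed in Section IV.

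For a smoothing parameter $\mu\ge0$, let $\mathcal R(\Theta)=\sum_j\|\theta^j\|+\frac\mu2\|\Theta\|^2$. The estimator is
$$\hat\Theta\in\arg\min\{\|Y-Q\Theta\|:\ \mathcal R(\Theta)\le\mathcal R(\Theta_0)\}. \tag{2}$$
Its *noise sensitivity* is the worst-case normalized prediction error
$$\mathcal E(Q)=\sup_{\sigma>0}\frac{\mathbb E_Z\|Q(\hat\Theta-\Theta_0)\|^2}{\sigma^2LM}. \tag{3}$$

Throughout, we write
$$\alpha=L/N,\qquad \rho=S/N,\qquad \kappa=1-\alpha,\qquad \beta=1-\rho,$$
and $n=N-S$, $k=N-L$.

Let $U\in\mathbb C^{S\times M}$ have rows $\theta_0^i/\|\theta_0^i\|+\mu\theta_0^i$. The *channel spectrum* $\gamma_1,\dots,\gamma_M$ consists of the eigenvalues of $U^*U/N$. We put $\Gamma=\sum_m\gamma_m=w\rho$. The factor $w\ge1$ is the average of $(1+\mu\|\theta_0^i\|)^2$ over the active devices, and it measures the amount of smoothing.

### B. Problem Analysis

For a standard $g\in\mathbb C^M$, define
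$$\delta=\rho+\min_{\tau\ge0}\Big\{\Gamma\tau^2+\beta\,\mathbb E\big(\|g\|/\sqrt M-\tau\big)_+^2\Big\}. \tag{4}$$
This is the statistical dimension estimate of [1, Propositions 1 and 2], divided by $2NM$. The prediction of [1] reads
$$\mathcal E\approx\min\{1,\delta/\alpha\}. \tag{5}$$
It depends on the spectrum only through the trace $\Gamma$. We will see that each eigendirection imposes its own constraint.

## III. Precise Noise Sensitivity Analysis

### A. Prediction Error and Convex Geometry

The subdifferential of $\mathcal R$ at $\Theta_0$ generates the closed cone
$$\mathcal K=\Big\{\begin{bmatrix}\tau U\\ X\end{bmatrix}:\ \tau\ge0,\ X\in\mathcal B_\tau\Big\},\qquad \mathcal B_\tau=\{X\in\mathbb C^{n\times M}:\max_j\|x^j\|\le\tau\}. \tag{6}$$
Let $G\in\mathbb C^{N\times M}$ and $A\in\mathbb C^{k\times N}$ have independent $\mathcal{CN}(0,1/M)$ and $\mathcal{CN}(0,1/N)$ entries, respectively. Put
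$$V=\frac1N\max\{2\langle G,X\rangle-\|X\|^2:\ X\in\mathcal K,\ AX=0\}. \tag{7}$$

**Fact 1** (Conic Form of the Error, cf. [3]): The variable $\alpha(1-\mathcal E(Q))$ has the same law as $\mathbb E[V\mid A]$. Moreover, $\mathbb E_Z\|Y-Q\hat\Theta\|^2/\sigma^2\to LM(1-\mathcal E(Q))$ as $\sigma\to0$.

*Proof:* The matrix $E_\sigma=Q(\hat\Theta-\Theta_0)/\sigma$ is the projection of $Z$ onto a convex set containing $0$. As $\sigma\downarrow0$ these sets increase, and the closure of their union is a cone $T$. Hence $E_\sigma\to\Pi_TZ$. Also $\|E_\sigma\|^2\le\langle Z,E_\sigma\rangle\le\|\Pi_TZ\|\|E_\sigma\|$. Thus $LM\mathcal E=\mathbb E\|\Pi_TZ\|^2$, and Moreau's decomposition gives $LM(1-\mathcal E)=\mathbb E\|\Pi_{T^\circ}Z\|^2$. This proves the second claim.

Since $\mathcal K$ is the polar of the descent cone, $T^\circ=\{\Lambda:Q^*\Lambda\in\mathcal K\}$. The map $Q^*$ is an isometry whose range has the law of $\ker A$. Finally, $NV$ is the squared norm of the projection of $G$ onto $\{X\in\mathcal K:AX=0\}$. ∎

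### B. Noise Sensitivity for Any Number of Antennas

**Definition 1** (Admissible Pair): Let $x,g\in\mathbb C^M$ be jointly distributed, with $g$ standard and $\|x\|\le1$. Put
$$r_m=\beta\,\mathbb E\langle g_m,x_m\rangle,\qquad p_m=\gamma_m+\beta\,\mathbb E|x_m|^2. \tag{8}$$
The pair is *admissible* at $\alpha$ if $r_m^2\ge(1-\alpha)p_m$ for every $m$. Define
$$\Psi(\alpha)=\max_{\text{admissible pairs}}\ \frac{\Big(\sum_m\sqrt{r_m^2-(1-\alpha)p_m}\Big)^2}{M\sum_mp_m}. \tag{9}$$
We set $\Psi(\alpha)=0$ if no pair is admissible, and $\Psi(\alpha)=\Psi(1)$ for $\alpha>1$.

The joint laws form a weakly compact set on which $r_m$ and $p_m$ are continuous. So the maximum is attained, and $\Psi$ is nondecreasing and right-continuous. Since $r_m^2\le\beta(p_m-\gamma_m)$, we have $\Psi\le1$, and admissibility requires $\alpha>\rho$.

**Theorem 1** (Noise Sensitivity of JADE): For all $c,\eta\in(0,1)$ there is $N_0=N_0(c,\eta)$ with the following property. Let $N\ge N_0$, and let $L$, $M$, $\mu$ and $\Theta_0$ be arbitrary subject to $c\le\Gamma\le1/c$. Then, with probability at least $1-\eta$ over $Q$,
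$$\Psi(\alpha-\eta)-\eta\ \le\ \alpha\big(1-\mathcal E(Q)\big)\ \le\ \Psi(\alpha+\eta)+\eta. \tag{10}$$

*Proof:* See Appendices A and B. ∎

The error curve is therefore $1-\Psi(\alpha)/\alpha$, up to vanishing horizontal and vertical displacements, and $N_0$ does not depend on $M$. By Fact 1, the residual tolerance that matches the small-noise residual of (2) is $\sigma\sqrt{NM\Psi(\alpha)}$. The rule in [1] corresponds to replacing $\Psi(\alpha)$ by $\alpha-\delta$.

### C. Comparison with the Statistical Dimension

Let $M_{\rm e}=\Gamma/\max_m\gamma_m\in[1,M]$ be the effective rank of the channel directions.

**Proposition 1** (The Predicted Law Is the Best Case): For $0\le\alpha\le1$,
$$0\le(\alpha-\delta)_+-\Psi(\alpha)\le\min\Big\{\frac M{M_{\rm e}}-1,\ \sqrt{\frac2{M_{\rm e}}}\Big\}. \tag{11}$$
If $\delta<\alpha<1$, then $\Psi(\alpha)=\alpha-\delta$ if and only if $\gamma_1=\dots=\gamma_M$.

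*Proof:* See Appendix C. ∎

**Corollary 1** (Rayleigh Fading): Let $\mu=0$ and $S,L\ge cN$. Let the active channels be independent Rayleigh vectors with arbitrary large-scale gains, independent of $Q$. Then $\mathcal E-\min\{1,\delta/\alpha\}\to0$ in probability as $N\to\infty$, for every sequence $M=M(N)$.

*Proof:* The rows of $U$ are independent and uniform on the sphere, so $\mathbb E\|U^*U/S-I/M\|^2\le1/S$. Hence $1/M_{\rm e}\le1/M+O_P(S^{-1/2})$. Use the first term of the minimum in (11) when $M\le S^{1/3}$, and the second otherwise. The gap is $O_P(S^{-1/6})$ in both cases, and Theorem 1 applies. ∎

At the other extreme, suppose that all active devices share one spatial signature, so that only $\gamma_1$ is nonzero. The constraint for $m=1$ then forces $\alpha\ge\delta_1$, where $\delta_1$ is (4) with $M=1$; see (22). For $\mu=0$ and $\rho\approx0.026$ one has $\delta_1\approx0.10$ [11], whereas $\delta\to2\rho-\rho^2\approx0.05$ as $M\to\infty$. Just below $\alpha=\delta_1$, the law (5) predicts $\mathcal E\approx0.5$, and the true value is $1$.

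## IV. Sporadic Traffic and the Cost of Smoothing

### A. A Closed Form

Define the *channel quantile* $q$ by
$$\mathbb P\Big\{\sum_m\frac{\gamma_m}{\Gamma}|g_m|^2>q\Big\}=\rho, \tag{12}$$
where $g$ is standard. For a common spatial signature, $q=\log(N/S)$. For fixed $\rho$, $q\to1$ as $M_{\rm e}\to\infty$.

**Theorem 2** (Sporadic Traffic and Large Arrays): Let $\rho\to0$ and $M/\log(1/\rho)\to\infty$, with $w$ bounded and the spectrum otherwise arbitrary. Suppose that $(\alpha-\rho)/(\Gamma q)\to y\in[0,\infty)$.

- If $y<1$, then $\Psi(\alpha)=0$ eventually.
- If $y>1$, then
$$\alpha-\Psi(\alpha)=(1+o(1))\Big[\rho+\frac{\Gamma(\alpha-\rho)}{\alpha-\rho-\Gamma(q-1)}\Big]. \tag{13}$$

*Proof:* See Appendix D. ∎

Apply Theorem 1 with $\eta=\rho^2$, taking $N$ large enough in terms of $\rho$. Put $L_c=S(1+wq)$. When $L$ is a fixed factor below $L_c$, we get $\mathcal E=1-o(1)$. When it is a fixed factor above $L_c$,
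$$\mathcal E=(1+o(1))\,\frac SL\left[1+\frac{w\,(L-S)}{L-S-wS(q-1)}\right]. \tag{14}$$

The same conclusions hold for i.i.d. Gaussian signatures. Such a matrix is, with high probability, a uniform row-orthonormal matrix multiplied on the left by a matrix of condition number $1+O(\sqrt\alpha)$. An invertible linear map changes the statistical dimension $\mathbb E\|\Pi_TZ\|^2$ by a factor of at most its squared condition number [19], and here $\alpha\to0$.

### B. Discussion

Smoothing is used in [1] to accelerate first-order solvers. In the present regime, (5) gives the error $(1+w)S/L$, which is (14) with $q=1$. It grows linearly in $w$ and reaches the noise level at $w=(L-S)/S$. The true error (14) is convex in $w$ and reaches the noise level already at $w=(L-S)/(qS)$. Spatial correlation thus divides the largest usable smoothing factor by $q$.

Correlation also changes the shape of the transition. For a common spatial signature and $L=yL_c$ with $y>1$, formula (14) gives $\mathcal E=O(1/\log(N/S))$. The error falls from $1$ to nearly $0$ as $L$ crosses $L_c$, instead of following a hyperbola. Every fixed target error in $(0,1)$ then requires $L\sim wS\log(N/S)$.

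## V. Conclusions

We determined the worst-case prediction error of JADE with a shared complex signature matrix, uniformly in the number of antennas. The statistical dimension law is correct for isotropic channels and for channels of large effective rank. In general it must be replaced by (9), which reduces to (14) for sporadic traffic and large arrays. Our results are asymptotic in $N$ and, like those of [1], concern the prediction error. We have not determined the unweighted error $\|\hat\Theta-\Theta_0\|^2$.

## Appendix A: A Penalized Problem

Fix $\nu,\tau>0$ and $\gamma_1,\dots,\gamma_M\ge0$. Let $G_1\in\mathbb C^{n\times M}$, $A_1\in\mathbb C^{k\times n}$ and $Y_0\in\mathbb C^{k\times M}$ have independent circular Gaussian entries. Their variances are $1/M$, $1/N$, and $\gamma_m$ in column $m$, respectively. Define
$$F_\tau=\frac1N\max_{X\in\mathcal B_\tau}\big\{2\langle G_1,X\rangle-\|X\|^2-\nu^2\|A_1X+\tau Y_0\|^2\big\}-\tau^2\Gamma. \tag{15}$$

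Let $g,h\in\mathbb C^M$ be independent and standard. For a random vector $x$ with $\|x\|\le\tau$, put
$$a_m=\beta\mathbb E\langle g_m,x_m\rangle,\qquad b_m=\beta\mathbb E\langle h_m,x_m\rangle,\qquad P_m=\tau^2\gamma_m+\beta\mathbb E|x_m|^2.$$
Let $f_\tau$ be the maximum over $x$ of
$$\phi=\sum_m\Big[\frac{2a_m}{\sqrt M}-P_m-\nu^2e_m^2\Big],\qquad e_m=\big(\sqrt{\kappa P_m}-b_m\big)_+. \tag{16}$$
Replacing $x$ by $\mathbb E[x\mid g,h]$ does not decrease $\phi$. The functional is continuous and strongly concave in $L^2$, so it has a maximizer $x^\star=x^\star(g,h)$.

**Lemma 1:** If $\nu,\tau,\Gamma\le K$, then $\mathbb E|F_\tau-f_\tau|\le CN^{-1/4}$, where $C$ depends only on $K$.

*Proof:* By continuity we may assume that every $\gamma_m$ is positive. Put $v_m=1/M+\gamma_m$, so that $\sum_mv_m\le C$.

**Step 1: The saddle point.** Let $y_m$ be the columns of $\nu\tau Y_0$. For a family $B=(B_m)$ of real-linear maps $\mathbb C^n\to\mathbb C^k$, let $\Phi(B)=\max_{X\in\mathcal B_\tau}\min_\Lambda\mathcal L$, where
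$$\mathcal L(X,\Lambda)=2\langle G_1,X\rangle-\|X\|^2+\|\Lambda\|^2+2\sum_m\langle\lambda_m,B_mx_m+y_m\rangle .$$
For the family $B^1$ with $B^1_m=\nu A_1$, we have $\Phi(B^1)=N(F_\tau+\tau^2\Gamma)$.

Write $z=(X,\Lambda)$ for the unique saddle point and $d=(G_1,-\nu\tau Y_0)$ for the data. There is a diagonal matrix $\Omega\succeq0$ of row multipliers such that
$$\begin{bmatrix}I+\Omega&-B_m^T\\ B_m&I\end{bmatrix}z_m=d_m\qquad(1\le m\le M). \tag{17}$$
The symmetric part of this operator is at least $I$, so $\|z_m\|\le\|d_m\|$. By strong monotonicity, $z$ is a $1$-Lipschitz function of $d$. The gradients of $\Phi(B^1)$ in $G_1$, $\nu\tau Y_0$ and $A_1$ are $2X$, $2\Lambda$ and $2\nu\Lambda X^*$. Since $\mathbb E\|d\|^2\le CN$ and $\|X\|^2\le\tau^2N$, the Gaussian Poincaré inequality gives $\operatorname{Var}F_\tau\le C/N$.

We need two further properties, both valid for every fixed $B$.

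First, let $\mathcal J=\partial z/\partial d$, which exists almost everywhere. Let $\mathcal J_0$ be the inverse of the operator (17) with $\Omega$ frozen. It is block diagonal in $m$. The multipliers are differentiable wherever $z$ is, because $\tau^2\Omega_{jj}=\langle x^j,(\Omega X)^j\rangle$ and (17) expresses $\Omega X$ through $z$ and $d$. Differentiating (17) gives $\dot z=\mathcal J_0(\dot d-(\dot\Omega X,0))$, where $\dot\Omega$ has only $n$ real parameters. Therefore
$$\operatorname{rank}(\mathcal J-\mathcal J_0)\le n,\qquad\|\mathcal J_0\|_{\rm op}\le1,\qquad\|\mathcal J-\mathcal J_0\|_{\rm op}\le2.$$

Second, let $O_X$ and $O_\Lambda$ be the off-diagonal parts of $X^*X$ and $\Lambda^*\Lambda$. Take $m\ne l$ with $v_m\le v_l$. Changing the sign of $d_m$ changes the sign of $z_m$ and leaves the other columns fixed. So $x_m^*x_l$ is an odd function of $d_m$. The Poincaré inequality in $d_m$ alone gives
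$$\mathbb E|x_m^*x_l|^2\le Cv_m\,\mathbb E(\|d_m\|+\|d_l\|)^2\le CNv_mv_l.$$
The same argument applies to $\Lambda$. Summing over all pairs,
$$\mathbb E\|O_X\|^2+\mathbb E\|O_\Lambda\|^2\le CN. \tag{18}$$

**Step 2: Replacing the shared matrix.** Let $B^0$ consist of $M$ independent real $2k\times2n$ matrices with $\mathcal N(0,\nu^2/(2N))$ entries. Put $B^t=\sqrt t\,B^1+\sqrt{1-t}\,B^0$.

The derivative of $\Phi$ in a direction $\dot B$ is $2\sum_m\langle\lambda_m,\dot B_mx_m\rangle$. For fixed $d$ it is Lipschitz in $B$. By (17), this perturbation acts on $z$ as the data perturbation $u$ with columns $u_m=(\dot B_m^T\lambda_m,-\dot B_mx_m)$. So the second derivative is $2\langle u,\iota\mathcal Ju\rangle$, where $\iota=\operatorname{diag}(I,-I)$. Gaussian interpolation gives
$$\frac{d}{dt}\mathbb E\Phi(B^t)=\mathbb E\operatorname{tr}\big[\iota\mathcal J(\mathcal C^1-\mathcal C^0)\big]. \tag{19}$$
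Here $\mathcal C^i$ is the covariance of $u$, given $z$, when $\dot B$ is an independent copy of $B^i$.

At a test point $(W,W')$, the quadratic forms of $(2N/\nu^2)\mathcal C^1$ and $(2N/\nu^2)\mathcal C^0$ are, respectively,
$$\|W\Lambda^*-XW'^*\|^2$$
and
$$\sum_m\big[\|w_m\|^2\|\lambda_m\|^2+\|x_m\|^2\|w'_m\|^2-2\langle w_m,x_m\rangle\langle w'_m,\lambda_m\rangle\big].$$
Hence $(2N/\nu^2)(\mathcal C^1-\mathcal C^0)=\mathcal O+\mathcal T$, where $\mathcal O(W,W')=(WO_\Lambda,W'O_X)$ and $\mathcal T$ has the quadratic form
$$-2\langle\Lambda W^*X,W'\rangle+2\sum_m\langle w_m,x_m\rangle\langle w'_m,\lambda_m\rangle .$$
The Hilbert–Schmidt norm of $\mathcal T$ is at most $C\|X\|\|\Lambda\|$. Its $m$th diagonal block has the quadratic form $2\,\Im(w_m^*x_m)\,\Im(w_m'^*\lambda_m)$, and so has nuclear norm $2\|x_m\|\|\lambda_m\|$. The diagonal blocks of $\mathcal O$ vanish. Using Step 1, we obtain
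$$\operatorname{tr}(\iota\mathcal J_0\mathcal O)=0,\qquad|\operatorname{tr}(\iota\mathcal J_0\mathcal T)|\le\|z\|^2,$$
$$\big|\operatorname{tr}[\iota(\mathcal J-\mathcal J_0)(\mathcal O+\mathcal T)]\big|\le2n(\|O_X\|+\|O_\Lambda\|)+C\sqrt n\,\|z\|^2 .$$
By (18) and (19), $|\mathbb E\Phi(B^1)-\mathbb E\Phi(B^0)|\le C\sqrt N$.

**Step 3: Gordon's inequality.** We use the following form of [15]. Let $\mathsf X_{uv}$ and $\mathsf Y_{uv}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E\mathsf X_{uv}\mathsf X_{u'v'}\ge\mathbb E\mathsf Y_{uv}\mathsf Y_{u'v'}$, with equality when $u=u'$. Then, for every continuous $\psi$,
$$\mathbb E\min_u\max_v(\mathsf X+\psi)\ge\mathbb E\min_u\max_v(\mathsf Y+\psi).$$

Take $B=B^0$ and $s=\nu/\sqrt{2N}$. Let $\mathcal L_\xi=\mathcal L+2s\sum_m\xi_m\|x_m\|\|\lambda_m\|$, with independent real $\mathcal N(0,1)$ variables $\xi_m$. Let $\mathcal L'$ be obtained from $\mathcal L$ by replacing $\langle\lambda_m,B_mx_m\rangle$ with
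$$\frac\nu{\sqrt N}\big(\|x_m\|\langle h'_m,\lambda_m\rangle+\|\lambda_m\|\langle h_m,x_m\rangle\big),$$
where $h_m\in\mathbb C^n$ and $h'_m\in\mathbb C^k$ are independent and standard. Given $d$, the covariance of $\mathcal L_\xi$ exceeds that of $\mathcal L'$ by
$$4s^2\sum_m\big(\|x_m\|\|x'_m\|-\langle x_m,x'_m\rangle\big)\big(\|\lambda_m\|\|\lambda'_m\|-\langle\lambda_m,\lambda'_m\rangle\big).$$
This is nonnegative, and it vanishes if $X=X'$ or $\Lambda=\Lambda'$. Apply the inequality in both orders, with $\Lambda$ in a ball whose radius then tends to infinity. We get
$$\mathbb E\max_X\min_\Lambda\mathcal L_\xi\le\mathbb E\max_X\min_\Lambda\mathcal L'\le\mathbb E\min_\Lambda\max_X\mathcal L'\le\mathbb E\min_\Lambda\max_X\mathcal L_\xi .$$

Let $(X,\Lambda)$ be the saddle point of $\mathcal L$, which is independent of $\xi$. Inserting this $X$ and using strong convexity in the other variable gives
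$$\max\min\mathcal L_\xi\ge\Phi(B^0)+2s\sum_m\xi_m\|x_m\|\|\lambda_m\|-s^2\sum_m\xi_m^2\|x_m\|^2.$$
The right side has mean at least $\mathbb E\Phi(B^0)-C$. Symmetrically, $\mathbb E\min\max\mathcal L_\xi\le\mathbb E\Phi(B^0)+C$. Thus $\mathbb E\Phi(B^0)=\mathbb E\max\min\mathcal L'+O(1)$.

Write $g_m/\sqrt M$ for the columns of $G_1$ and $\sqrt{\gamma_m}\,h''_m$ for those of $Y_0$. Let $\hat\phi(X)$ be (16) evaluated at
$$\hat a_m=\langle g_m,x_m\rangle/N,\qquad\hat b_m=\langle h_m,x_m\rangle/N,\qquad\hat P_m=\tau^2\gamma_m+\|x_m\|^2/N.$$
Minimizing over $\Lambda$ shows that $N^{-1}\min_\Lambda\mathcal L'-\tau^2\Gamma$ equals $\hat\phi(X)$ with $(\kappa\hat P_m)^{1/2}$ replaced by
$$N^{-1/2}\big\|\tau\sqrt{\gamma_m}\,h''_m+N^{-1/2}\|x_m\|h'_m\big\|.$$
These two quantities differ by at most $\zeta_m\hat P_m^{1/2}$. Here $\zeta_m$ is the largest deviation from $\sqrt\kappa$ of a singular value of the real $2k\times2$ matrix $[h''_m,h'_m]/\sqrt N$, so $\mathbb E\zeta_m^4\le C/N^2$.

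At a maximizer of either objective, comparison with the feasible choice $x_m=0$ gives
$$\hat P_m\le Cv_m\big(1+\|g_m\|^2/N+\|h''_m\|^2/N\big).$$
Also $|\hat b_m|\le\|h_m\|(\hat P_m/N)^{1/2}$. The two maxima therefore differ in mean by at most $CN^{-1/2}\sum_mv_m$. Together with Step 2, this proves
$$\mathbb EF_\tau=\mathbb E\max_{\mathcal B_\tau}\hat\phi+O(N^{-1/2}).$$

**Step 4: Averaging over rows.** Let $a_m,b_m,P_m,e_m$ now belong to $x^\star$. Put $\chi_m=\nu^2e_m\sqrt{\kappa/P_m}$, and note that $e_m\le2\sqrt{P_m}$. The optimality condition for (16) says that, almost surely,
$$\frac{g_m}{\sqrt M}+\nu^2e_mh_m-(1+\chi_m)x^\star_m=\omega\,x^\star_m\quad\text{for all }m, \tag{20}$$
where $\omega\ge0$ vanishes unless $\|x^\star\|=\tau$. Hence $|x_m^\star|$ is dominated by the modulus of a Gaussian variable of variance at most $C\bar P_m$. Here $\bar P_m=P_m+1/M$, and $\sum_m\bar P_m\le C$.

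Form $X^\star$ by applying $x^\star$ to each of the $n$ independent rows of the matrices with columns $g_m$ and $h_m$. At $X^\star$, the deviation
$$\Delta_m=|\hat a_m-a_m|+|\hat b_m-b_m|+|\hat P_m^{1/2}-P_m^{1/2}|$$
satisfies $\mathbb E\Delta_m^4\le C\bar P_m^2/N$. Consequently
$$\mathbb E|\hat\phi(X^\star)-f_\tau|\le C\sum_m\mathbb E\,\Delta_m(\bar P_m^{1/2}+\Delta_m)\le CN^{-1/4}.$$

The matrix $\frac N2\nabla\hat\phi(X^\star)$ is the left side of (20), row by row, with the empirical values $\hat e_m,\hat\chi_m$ in place of $e_m,\chi_m$. We have $|\hat e_m-e_m|\le\Delta_m$ and $|\hat\chi_m-\chi_m|\hat P_m^{1/2}\le C\Delta_m$. So this matrix is an outer normal to $\mathcal B_\tau$ at $X^\star$ plus an error $E$ with
$$\mathbb E\|E\|^2\le C\sum_m\mathbb E\,\Delta_m^2(\|h_m\|^2+N)\le C\sqrt N.$$
Since $\hat\phi$ is concave, $0\le\max\hat\phi-\hat\phi(X^\star)\le4\tau\|E\|/\sqrt N$. Thus $|\mathbb EF_\tau-f_\tau|\le CN^{-1/4}$. The variance bound of Step 1 completes the proof. ∎

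## Appendix B: Proof of Theorem 1

Multiplying $\Theta_0$ on the right by a unitary matrix does not change $\mathcal E$. So assume that $U$ has orthogonal columns with $\|u_m\|^2=N\gamma_m$. Split $A=[A_0,A_1]$ and $G=(G_0;G_1)$ into active and inactive parts. Then $Y_0=A_0U$ has the law required in Appendix A.

Below, "with high probability" and $o_P(1)$ are uniform in all parameters other than $c$, $\eta$ and $\nu$. With high probability, $\|G\|^2\le2N$ and $\|A\|_{\rm op}\le3$. Also $\langle G_0,U\rangle/N=o_P(1)$.

It suffices to prove, for every $\eta$, that $V$ lies between the two bounds of (10) up to $o_P(1)$. Indeed, $0\le V\le\|G\|^2/N$ has a bounded second moment, so its expected distance from that interval then tends to zero. By Jensen's and Markov's inequalities, the distance of $\mathbb E[V\mid A]$ from the interval tends to zero in probability. Using this with $\eta/2$ and applying Fact 1 gives (10).

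**Upper bound.** The maximizer in (7) has norm at most $\|G\|$, so with high probability its level satisfies $\tau\le\tau_1=\sqrt{2/c}$. It incurs no penalty in (15). Hence $V\le\sup_{\tau\le\tau_1}F_\tau+o_P(1)$. Substituting $X=\tau X'$ shows that $F_\tau$ is Lipschitz in $\tau$, with a bounded constant on the events above. Lemma 1 on finite grids therefore gives
$$V\le\sup_{\tau\le\tau_1}f_\tau+o_P(1).$$

It remains to show that $f_\tau\le\Psi(\alpha+\eta)+\eta$ when $\nu$ is large in terms of $\eta$. Suppose $f_\tau>\eta$, and let $x$ maximize (16). By Cauchy–Schwarz, $\sum_m|a_m|/\sqrt M\le\min\{\tau,(\sum_mP_m)^{1/2}\}$. It follows that
$$\tau\ge\eta/2,\qquad\eta^2/4\le\sum_mP_m\le4,\qquad\sum_me_m^2\le\nu^{-2}.$$

If $\kappa\le\eta$, the pair $(x/\tau,g)$ is admissible at $1$. Its value in (9) is at least $f_\tau$, because $u^2/v\ge2u-v$ for $v>0$.

Now let $\kappa>\eta$ and put $\kappa_1=\kappa-\eta/2$. Since $b_m\le\sqrt{\beta P_m}$, we have $e_m\ge(\sqrt\kappa-\sqrt\beta)\sqrt{P_m}$. For large $\nu$ this forces $\kappa_1\le\beta-\eta/4$. Let $I=\{m:b_m<\sqrt{\kappa_1P_m}\}$. On $I$ we have $e_m\ge(\eta/4)\sqrt{P_m}$, so $\sum_IP_m\le16/(\eta\nu)^2$.

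We define a new pair $(x',g')$, with $r'_m=\beta\mathbb E\langle g'_m,x'_m\rangle$ and $P'_m=\tau^2\gamma_m+\beta\mathbb E|x'_m|^2$.

- For $m\notin I$, keep $x'_m=x_m$. Let $g'_m=(a_mg_m+b_mh_m)/(a_m^2+b_m^2)^{1/2}$, or $g_m$ if the denominator vanishes. Then $r_m'^2-\kappa_1P'_m\ge a_m^2$.
- For $m\in I$, let $g'_m=g_m$ and $x'_m=K\tau\sqrt{\gamma_m}\,g_m\mathbf 1_H$, where $H=\{\sum_I\gamma_l|g_l|^2\le K\sum_I\gamma_l\}$. Markov's inequality gives $\pi_m:=\mathbb E|g_m|^2\mathbf 1_H\ge1-2/K$. Hence, for a large $K=K(\eta)$,
$$r_m'^2-\kappa_1P'_m=\tau^2\gamma_m\big[\beta K^2\pi_m(\beta\pi_m-\kappa_1)-\kappa_1\big]\ge0.$$

The vector $g'$ is standard. Moreover, $\|x'\|^2\le\tau^2+K^3\sum_IP_m\le\tau^2(1+\zeta)$ with $\zeta=O(\nu^{-2})$. For large $\nu$ we have $\kappa-\eta\le\kappa_1/(1+\zeta)$. Then $(x'/(\tau\sqrt{1+\zeta}),g')$ is admissible at $\alpha+\eta$, and
$$\Psi(\alpha+\eta)\ge\frac{(\sum_{m\notin I}|a_m|)^2}{(1+\zeta)M\sum_mP'_m}\ge\frac2{\sqrt M}\sum_{m\notin I}|a_m|-(1+\zeta)\sum_mP'_m\ge f_\tau-O(1/\nu).$$
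The last step uses $\sum_I|a_m|/\sqrt M\le(\sum_IP_m)^{1/2}$ and $\sum_mP'_m\le\sum_mP_m+O(\nu^{-2})$.

**Lower bound.** Since $V\ge0$, we may assume that $\psi:=\Psi(\alpha-\eta)>\eta$. Then $\alpha-\eta>\rho$, so $n-k\ge\eta N$.

We first record a matrix form of Kashin's embedding. There is $s=s(\eta)>0$ such that, with high probability,
$$\text{every }R\in\mathbb C^{k\times M}\text{ equals }A_1D\text{ for some }D\text{ with rows of norm at most }\frac{\|R\|}{s\sqrt N}. \tag{21}$$
For a fixed unit vector $\lambda$, a volume bound gives $\mathbb P\{\|A_1^*\lambda\|_1\le2s\sqrt N\}\le(Cs/\eta)^{2n}$. Take a union bound over an $(s/3)$-net of size $(9/s)^{2k}$. Since $n-k\ge\eta N$ and $\|A_1\|_{\rm op}\le3$, a small $s$ gives $\|A_1^*\lambda\|_1\ge s\sqrt N\|\lambda\|$ for all $\lambda$.

Apply this to $\lambda=\Lambda\xi$ and average over a standard $\xi\in\mathbb C^M$. Using $\mathbb E\|\Lambda\xi\|\ge\|\Lambda\|\,\mathbb E|\xi_1|$, we find $\sum_j\|(A_1^*\Lambda)^j\|\ge s\sqrt N\|\Lambda\|$ for all $\Lambda$. This is the dual form of (21).

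Let $(x,g')$ attain $\psi$, with signs chosen so that $r_m\ge0$. Put
$$s_m=\big(r_m^2-(\kappa+\eta)p_m\big)^{1/2},\qquad\tau=\frac{\sum_ms_m}{\sqrt M\sum_mp_m}.$$
Then $\psi=\tau^2\sum_mp_m$, so $\eta/(1+\Gamma)\le\tau^2\le1/\Gamma$.

Replace $U$ by $\tilde U=\sqrt{1+\eta/4}\,U$, and mark the resulting quantities with tildes. We have $\kappa\tilde p_m\le(\kappa+\eta)p_m\le r_m^2$. Choose $\varphi_m\in[0,\pi/2]$ with $r_m\sin\varphi_m=\sqrt{\kappa\tilde p_m}$. With an independent standard $g''$, put
$$g_m=g'_m\cos\varphi_m-g''_m\sin\varphi_m,\qquad h_m=g'_m\sin\varphi_m+g''_m\cos\varphi_m.$$
For the vector $\tau x$, the penalty in (16) vanishes and $a_m\ge\tau s_m$. Hence $\tilde f_\tau\ge\psi-\eta/4$.

By Lemma 1, $\tilde F_\tau\ge\psi-\eta/2>0$ with high probability. The maximizer $X$ in (15) then satisfies
$$\nu^2\|A_1X+\tau A_0\tilde U\|^2\le\|G_1\|^2\le2N.$$
By (21), a matrix $D$ with rows of norm at most $\sqrt2/(s\nu)$ cancels this residual. For $\nu$ large in terms of $c$ and $\eta$, the rows of $X+D$ have norm at most $\tau\sqrt{1+\eta/4}$. So $(\tau\tilde U;X+D)$ is feasible in (7), and
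$$V\ge\psi-\eta/2-O(1/\nu)-o_P(1).$$
A large fixed $\nu$ gives the lower bound. ∎

## Appendix C: Proof of Proposition 1

Let $H_\tau(u)=\max_{0\le s\le\tau}(2s\sqrt u-s^2)=u-(\sqrt u-\tau)_+^2$. For $\tau>0$ this function is concave, and strictly concave on $(\tau^2,\infty)$. By (4),
$$1-\delta=\max_\tau\{\beta\,\mathbb EH_\tau(\|g\|^2/M)-\Gamma\tau^2\}.$$

Take any pair with $r\ne0$. Put $t=r/\|r\|$ and $\tau=\|r\|/\sum_mp_m$. Then
$$\frac{\|r\|^2}{\sum_mp_m}=2\tau\sum_mt_mr_m-\tau^2\sum_mp_m\le\beta\,\mathbb EH_\tau\Big(\sum_mt_m^2|g_m|^2\Big)-\Gamma\tau^2\le1-\delta. \tag{22}$$
The first inequality maximizes over $x$ pointwise. The second averages over permutations of $t$ and uses concavity. By Cauchy–Schwarz, the value of an admissible pair in (9) is at most $\|r\|^2/\sum_mp_m-\kappa\le\alpha-\delta$. This proves the left inequality of (11).

Suppose that $\delta<\alpha<1$ and equality holds. Strict concavity forces all $t_m^2$ to be equal. Equality in the pointwise maximization makes $x$ the projection of $(t_mg_m/\tau)_m$ onto the unit ball, so all $\mathbb E|x_m|^2$ are equal. Equality in Cauchy–Schwarz makes all $r_m^2-\kappa p_m$ equal. Since $\kappa>0$, all $\gamma_m$ are equal. The converse follows from the right inequality of (11), which we now prove with two test pairs.

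First, let $\tau$ be optimal in (4), and let $x$ be the projection of $g/(\tau\sqrt M)$ onto the unit ball. Let $\bar p$ be the average of the $p_m$. Then $r_m^2\ge(1-\delta)\bar p$ and $p_m\le(M/M_{\rm e})\bar p$ for all $m$. Hence
$$\Psi(\alpha)\ge1-\delta-\kappa M/M_{\rm e}\ge\alpha-\delta-(M/M_{\rm e}-1).$$
This pair also shows that $1-\delta\le\beta^2/(\Gamma+\beta)$, because $\|r\|^2\le\beta^2\mathbb E\|x\|^2$ and $\mathbb E\|x\|^2\le1$.

Second, put $\zeta=\sqrt{2/M_{\rm e}}$ and $\kappa'=\kappa+\zeta$. We may assume that $\kappa'<1-\delta$. Define $s>0$ and $t_m>0$ by
$$Ms^2=\beta^2-\kappa'(\Gamma+\beta),\qquad t_m^2=\frac{\kappa'\gamma_m+s^2}{\beta(\beta-\kappa')}.$$
The vector $(t_m^2)$ is a convex combination of $(\gamma_m/\Gamma)$ and $(1/M)$. So $W=\sum_mt_m^2|g_m|^2$ has mean $1$ and variance at most $1/M_{\rm e}$. Take $x_m=t_mg_m/\max\{1,\sqrt W\}$. Then $p_m\le\gamma_m+\beta t_m^2$ and
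$$r_m\ge\beta t_m\big(1-\tfrac12\mathbb E|g_m|^2|W-1|\big)\ge\beta t_m(1-\zeta/2).$$
Therefore $r_m^2-\kappa p_m\ge\beta^2t_m^2-\kappa'(\gamma_m+\beta t_m^2)=s^2$. It follows that $\Psi(\alpha)\ge Ms^2/(\Gamma+\beta)\ge\alpha-\delta-\zeta$. ∎

## Appendix D: Proof of Theorem 2

Put $d=\alpha-\rho$ and $W_0=\sum_m(\gamma_m/\Gamma)|g_m|^2$. We may assume $d>0$, since otherwise no pair is admissible.

A nonnegative combination of independent exponential variables is log-concave. By Grünbaum's inequality, it is at least its mean with probability at least $1/e$. The logarithm of its tail is concave and vanishes at $0$. For $0<\zeta<1$, this gives
$$\mathbb P\{W_0>(1-\zeta)q\}\ge\rho^{1-\zeta},\qquad\mathbb P\{W_0>(1+\zeta)q\}\le\rho^{1+\zeta}. \tag{23}$$
Since $\mathbb Ee^{W_0/2}\le2$, we have $1\le q\le2\log(2/\rho)$ for small $\rho$. Thus $\alpha=O(\rho\log(1/\rho))$ and $\alpha^2=o(\rho)$.

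For any pair and any real $t_m$, put $D_m=\beta\mathbb E|x_m-t_mg_m|^2$. Using $\beta=\kappa+d$,
$$r_m^2-\kappa p_m\ge\kappa(2t_mr_m-p_m-\kappa t_m^2)=\kappa\,(d\,t_m^2-\gamma_m-D_m), \tag{24}$$
with equality when $t_m=r_m/\kappa$. We write
$$W=\sum_mt_m^2|g_m|^2,\qquad T=\sum_mt_m^2,\qquad T_0=1-\Gamma(q-1)/d.$$
When $y>1$, $T_0$ is bounded away from zero, and (13) is equivalent to $\Psi=d-\Gamma/T_0+o(\rho)$.

**Upper bound on $\Psi$.** Take an admissible pair and $t_m=r_m/\kappa$. Then $T\le\beta^2/\kappa^2=1+o(1)$. By (24), $t_m^2\ge\gamma_m/d$ for every $m$, and
$$\beta\,\mathbb E(\sqrt W-1)_+^2\le\sum_mD_m\le dT.$$
For fixed $\zeta$, it follows that $\mathbb P\{W>1+\zeta\}=O(d)=o(\rho^{1-\zeta})$.

On the other hand, $W=(\Gamma/d)W_0+W_1$, where $W_1$ is a nonnegative combination of the $|g_m|^2$ with mean $T-\Gamma/d$. Both summands increase in these independent variables. Harris's inequality and (23) give
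$$\mathbb P\{W\ge(1-\zeta)\Gamma q/d+T-\Gamma/d\}\ge\rho^{1-\zeta}/e.$$
Hence, eventually and uniformly over admissible pairs,
$$(1-\zeta)\Gamma q/d+T-\Gamma/d\le1+\zeta.$$
If $y<1$, this is impossible for small $\zeta$, because $T\ge\Gamma/d$. That proves the first claim. If $y>1$, it gives $T\le T_0+o(1)$.

For this choice of $t_m$ we have $p_m=\gamma_m+D_m+(\kappa-d)t_m^2$. Put $u=d-(\Gamma+\sum_mD_m)/T\in[0,d]$. By Cauchy–Schwarz, the value of the pair is at most
$$\frac{\sum_m(r_m^2-\kappa p_m)}{\sum_mp_m}=\frac{\kappa u}{\kappa-u}=u+O(d^2)\le d-\frac\Gamma{T_0}+o(\rho).$$

**Lower bound on $\Psi$.** Let $y>1$ and fix a small $\zeta$. Define $b$ by $(1+\zeta)^2\Gamma q/d+(1+\zeta)b=1$, so that $b$ is bounded away from zero. Take
$$t_m^2=(1+\zeta)\frac{\gamma_m}d+\frac bM,\qquad x_m=t_mg_m\mathbf 1\{W\le1\}.$$
The event $W>1$ requires $W_0>(1+\zeta)q$ or $\|g\|^2>(1+\zeta)M$. By (23) and $M/\log(1/\rho)\to\infty$, its probability is eventually at most $2\rho^{1+\zeta}$. Hölder's inequality then gives $D_m\le o(\rho)\,t_m^2$, uniformly in $m$.

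Since $d\ge\rho$, (24) yields $r_m^2-\kappa p_m\ge\kappa(d-o(\rho))\,b/M$ for every $m$. Also $\sum_mp_m\le\Gamma+T$, where $T=b+(1+\zeta)\Gamma/d=T_0+O(\zeta)$. Therefore
$$\Psi(\alpha)\ge\frac{\kappa(d-o(\rho))\,b}{\Gamma+T}=d-\frac{(1+\zeta)\Gamma}{T}-o(\rho).$$
Letting $\zeta\to0$ proves (13). ∎
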